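\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{mydef}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the error formula for time-limited balanced truncation of discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact formula of Pontes Duff and K\"urschner for the time-limited $h_2$ error of time-limited balanced truncation is proved without matrix equations. A single scalar array is telescoped over a square, and the terms needed for the formula are read off from the four sides and the interior. Each of the two forms of the formula requires only that one time-limited Gramian is block diagonal, and no spectral condition is imposed. If the full and the reduced model are both stable, the same summation also gives a bound in terms of the largest neglected singular value and a time-limited remainder.
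\end{abstract}

\section{Introduction}

This paper is concerned with linear time-invariant discrete-time systems
\begin{equation}\label{eq:LTI}
\cS:\left\{\begin{array}{rl}
x(k+1)&=Ax(k)+Bu(k),\quad k=0,1,2,\dots,\\
y(k)&=Cx(k),\quad x(0)=0,
\end{array}\right.
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, written $\cS=(A,B,C)$ for short. The output is the convolution of the input with the impulse response $h(0)=0$, $h(k)=CA^{k-1}B$ for $k\geq1$. The system and the matrix $A$ are called stable if the spectral radius of $A$ is less than one.

Given an order $1\leq r<n$, partition
\begin{equation}\label{eq:part}
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad
C=\begin{bmatrix}C_1&C_2\end{bmatrix},\qquad A_{11}\in\R^{r\times r}.
\end{equation}
Truncation produces the reduced order model (ROM) $\hat\cS=(A_{11},B_1,C_1)$, with output $\hat y$ and impulse response $\hat h$. Its accuracy depends on the state coordinates. Balanced truncation~\cite{Moo81} chooses them by means of the reachability and observability Gramians. If only a finite horizon $\tau\geq1$ matters, Gawronski and Juang~\cite{GawJ90} proposed to use the time-limited (TL) Gramians
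\begin{equation}\label{eq:gram}
P_\tau=\sum_{j=0}^{\tau-1}A^jB(A^jB)^T,\qquad
Q_\tau=\sum_{i=0}^{\tau-1}(CA^i)^TCA^i .
\end{equation}
Time-limited balanced truncation (TLBT) is the truncation of a realization for which
\begin{equation}\label{eq:bal}
P_\tau=Q_\tau=\diag(\sigma_1,\dots,\sigma_n)=\diag(\Sigma_1,\Sigma_2),\qquad
\sigma_1\geq\dots\geq\sigma_n\geq0,\quad \Sigma_1\in\R^{r\times r}.
\end{equation}

For the infinite horizon, the $H_2$ error of balanced truncation is expressed through the neglected singular values in~\cite[Lemma~7.13]{Ant05}, and a discrete-time version is due to Chahlaoui~\cite{Cha12}. Redmann and K\"urschner~\cite[Theorem~2.3]{RedK17} treated TLBT in continuous time; see also~\cite{Red19} for a bound on the $L^2$ norm of the output error. For TLBT in discrete time, Pontes Duff and K\"urschner~\cite[Theorem~3.1]{PonK19} found an exact formula for the TL $h_2$ error, and deduced from it a bound for stable models~\cite[Theorem~3.2]{PonK19}.

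Both~\cite{RedK17} and~\cite{PonK19} argue by elimination between partitioned matrix equations. The derivation in~\cite{PonK19}, which is the only proof of their formula known to us, starts from a Stein equation for $P_\tau$ and a Stein-like equation for a mixed Gramian $Z$. Three blocks of these equations are substituted in turn into a Gramian expression for the error. Along the way, two trace identities exchange observability for reachability Gramians, and the intermediate terms are cancelled or recombined.

Our contribution is a proof that dispenses with the matrix equations and with the elimination. We let the full model run for $j$ steps, truncate its state, let the ROM run for $i$ further steps, and take the inner product of the resulting output with the true one. Telescoping these numbers once over the square $0\leq i,j\leq\tau$ delivers the terms of the formula in their final form. The ingredients are classical. Switching from one evolution to another at an intermediate time is the device known as Lady Windermere's fan~\cite[Section~II.3]{HaiNW93}, the summation rule is a discrete Green formula, and telescoping in one index is how Stein equations are usually derived, as in~\cite[Proposition~2.1]{PonK19}. Only one Gramian enters the argument. An infinite-horizon error representation with this feature is given in~\cite[Theorem~4.8]{RedP21}.

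Section~\ref{sec:prelim} fixes the notation and states the summation rule. Section~\ref{sec:main} contains the proof of the error formula, the bound for stable models, and an example that can be checked by hand. Section~\ref{sec:concl} gives a summary. No cited result is used in the proofs.

\section{Preliminary results}\label{sec:prelim}

Throughout, $\sum_i$ and $\sum_j$ run over $0,\dots,\tau-1$.

\subsection{TL $h_2$ norm and notation}

\begin{mydef}{\bf (TL $h_2$ inner product and norm)}
For systems $\cS$ and $\hat\cS$ with impulse responses $h$ and $\hat h$, set
\[
\langle\cS,\hat\cS\rangle_{h_2,\tau}=\sum_{k=1}^{\tau}\tr\bigl(\hat h(k)h(k)^T\bigr),\qquad
\|\cS\|_{h_2,\tau}^2=\sum_{k=1}^{\tau}\|h(k)\|_F^2 .
\]
\end{mydef}

The error system $\cS_e=\cS-\hat\cS$ has impulse response $h-\hat h$. Its norm controls the output error, since the Cauchy--Schwarz inequality applied to the convolution gives
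\[
\max_{0\leq k\leq\tau}\|y(k)-\hat y(k)\|_2\leq\|\cS_e\|_{h_2,\tau}\Bigl(\sum_{k=0}^{\tau}\|u(k)\|_2^2\Bigr)^{1/2}.
\]

We keep the notation of~\cite{PonK19}. Thus $\hat P_\tau$ and $\hat Q_\tau$ are the sums~\eqref{eq:gram} formed with $(A_{11},B_1,C_1)$, and
\begin{gather*}
Y=\sum_jA^jB(A_{11}^jB_1)^T,\qquad Z=\sum_i(CA^i)^TC_1A_{11}^i,\qquad
A_{:2}=\begin{bmatrix}A_{12}\\A_{22}\end{bmatrix},\qquad
A_{2:}=\begin{bmatrix}A_{21}&A_{22}\end{bmatrix},\\
F=A^\tau B=\begin{bmatrix}F_1\\F_2\end{bmatrix},\qquad
G=CA^\tau=\begin{bmatrix}G_1&G_2\end{bmatrix},\qquad
\hat F=A_{11}^\tau B_1,\qquad \hat G=C_1A_{11}^\tau .
\end{gather*}

\subsection{Summation over a square}

\begin{prop}{\bf (Summation rule)}
Any real numbers $t(i,j)$, $0\leq i,j\leq\tau$, satisfy
\begin{equation}\label{eq:square}
\sum_i\sum_j\bigl[t(i,j+1)-t(i+1,j)\bigr]
=\sum_i\bigl[t(i,\tau)-t(i,0)\bigr]-\sum_j\bigl[t(\tau,j)-t(0,j)\bigr].
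\end{equation}
\end{prop}
\begin{proof}
The summand is $[t(i,j+1)-t(i,j)]-[t(i+1,j)-t(i,j)]$, and both brackets telescope.
\end{proof}

\section{Output error of time-limited balanced truncation}\label{sec:main}

\subsection{Error formula for TL balanced truncation}\label{sec:proof}

Suppose that $P_\tau=\diag(\Sigma_1,\Sigma_2)$ with $\Sigma_1\in\R^{r\times r}$. Split $X_j=A^jB$ into its first $r$ rows $U_j$ and its remaining rows $W_j$. The partition~\eqref{eq:part} and the definition of $P_\tau$ say that
\begin{equation}\label{eq:facts}
U_{j+1}=A_{11}U_j+A_{12}W_j,\qquad
\sum_jU_jX_j^T=\begin{bmatrix}\Sigma_1&0\end{bmatrix},\qquad
\sum_jW_jX_j^T=\begin{bmatrix}0&\Sigma_2\end{bmatrix}.
\end{equation}
Let $K_i=(CA^i)^TC_1A_{11}^i$, so that $\sum_iK_i=Z$. We apply~\eqref{eq:square} to
\[
t(i,j)=\tr\bigl(C_1A_{11}^iU_j\,(CA^iX_j)^T\bigr)=\tr\bigl(U_jX_j^TK_i\bigr).
\]
This is the inner product of the outputs of the two models after $i$ steps, the ROM being started from $U_j$ and the full model from $X_j$. On the four sides of the square, the definitions and~\eqref{eq:facts} give
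\begin{equation}\label{eq:sides}
\begin{aligned}
\sum_it(i,0)&=\langle\cS,\hat\cS\rangle_{h_2,\tau},&\qquad
\sum_jt(0,j)&=\tr(C_1\Sigma_1C_1^T),\\
\sum_it(i,\tau)&=\tr(F_1F^TZ),&
\sum_jt(\tau,j)&=\tr(\Sigma_1G_1^T\hat G).
\end{aligned}
\end{equation}
In the interior, $X_{j+1}=AX_j$ and $K_{i+1}=A^TK_iA_{11}$ give
\begin{equation}\label{eq:step}
t(i,j+1)-t(i+1,j)=\tr\bigl((U_{j+1}-A_{11}U_j)X_j^TA^TK_i\bigr)=\tr\bigl(A_{12}W_jX_j^TA^TK_i\bigr),
\end{equation}
and by~\eqref{eq:facts} these differences sum to $\tr(A_{12}\Sigma_2A_{:2}^TZ)$. Hence~\eqref{eq:square} states that
\begin{equation}\label{eq:cross}
\langle\cS,\hat\cS\rangle_{h_2,\tau}
=\tr(C_1\Sigma_1C_1^T)-\tr(A_{12}\Sigma_2A_{:2}^TZ)-\tr(\Sigma_1G_1^T\hat G-F_1F^TZ).
\end{equation}
Expanding the square in $\sum_j\|CA^jB-C_1A_{11}^jB_1\|_F^2$, we also have
\[
\|\cS_e\|_{h_2,\tau}^2=\tr(C_1\Sigma_1C_1^T)+\tr(C_2\Sigma_2C_2^T)+\tr(C_1\hat P_\tau C_1^T)-2\langle\cS,\hat\cS\rangle_{h_2,\tau}.
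\]
Inserting~\eqref{eq:cross} proves part (a) of the theorem below. Part (b) is part (a) for the system $(A^T,C^T,B^T)$. Indeed, passing to this system transposes $h$ and $\hat h$, and it replaces $P_\tau,\hat P_\tau,Z,F,G,\hat G$ by $Q_\tau,\hat Q_\tau,Y,G^T,F^T,\hat F^T$.

\begin{theo}{\bf (Error formula, \cite[Theorem~3.1]{PonK19})}\label{theo:main}
Let $\cS=(A,B,C)$ be partitioned as in~\eqref{eq:part}, let $\hat\cS=(A_{11},B_1,C_1)$, and let $\tau\geq1$.
\begin{itemize}
\item[(a)] If $P_\tau=\diag(\Sigma_1,\Sigma_2)$ with $\Sigma_1\in\R^{r\times r}$, then
\begin{equation}\label{eq:mainA}
\begin{aligned}
\|\cS_e\|_{h_2,\tau}^2={}&\tr(C_2\Sigma_2C_2^T)+2\tr(A_{12}\Sigma_2A_{:2}^TZ)+\tr\bigl(C_1(\hat P_\tau-\Sigma_1)C_1^T\bigr)\\
&+2\tr(\Sigma_1G_1^T\hat G-F_1F^TZ).
\end{aligned}
\end{equation}
\item[(b)] If $Q_\tau=\diag(\Sigma_1,\Sigma_2)$ with $\Sigma_1\in\R^{r\times r}$, then
\begin{equation}\label{eq:mainB}
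\begin{aligned}
\|\cS_e\|_{h_2,\tau}^2={}&\tr(B_2^T\Sigma_2B_2)+2\tr(A_{21}^T\Sigma_2A_{2:}Y)+\tr\bigl(B_1^T(\hat Q_\tau-\Sigma_1)B_1\bigr)\\
&+2\tr(\Sigma_1F_1\hat F^T-G_1^TGY).
\end{aligned}
\end{equation}
\end{itemize}
In particular, both formulas hold for every ROM obtained by TLBT.
\end{theo}

Theorem~\ref{theo:main} contains the full statement of~\cite[Theorem~3.1]{PonK19}.\footnote{The February 2019 version prints $CA_{11}^\tau$, $\Sigma_1F_1^T\hat F$ and $G_1G^TY$ in place of $C_1A_{11}^\tau$, $\Sigma_1F_1\hat F^T$ and $G_1^TGY$. These are misprints, since the dimensions in the printed products do not match in general.} Either model may be unstable, and the blocks $\Sigma_1$, $\Sigma_2$ need not be diagonal or invertible. The matrices $Y$ and $Z$ are the same finite sums as in~\cite[Proposition~2.1]{PonK19}. It is assumed there that no eigenvalue of $A$ is the reciprocal of an eigenvalue of $A_{11}$, in order to characterize these sums as unique solutions of matrix equations. This assumption plays no role here.

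\subsection{The time-limited residue}

The last term of~\eqref{eq:mainA}, $R_\tau=2\tr(\Sigma_1G_1^T\hat G-F_1F^TZ)$, distinguishes the formula from its infinite-horizon counterpart. By~\eqref{eq:sides}, it is the contribution of the two far sides $i=\tau$ and $j=\tau$ of the square.

\begin{remark}
Suppose that $A$ and $A_{11}$ are stable and that $P_\infty=\lim_{\tau\to\infty}P_\tau$ is block diagonal. Then $|t(i,j)|\leq Mq^{i+j}$ for some $M>0$ and $0<q<1$, so the sums over the far sides tend to zero as $\tau\to\infty$. The other sums converge absolutely and are evaluated as before. This yields~\eqref{eq:mainA} with infinite sums and without $R_\tau$, which is the formula of~\cite{Cha12}.
\end{remark}

\subsection{Error bound in terms of $\sigma_{r+1}$ and decay rates}

The bound of~\cite[Theorem~3.2]{PonK19} can be reached without matrix equations as well. Assume~\eqref{eq:bal}, and suppose that there are constants $c,\hat c>0$ and $0\leq\lambda,\hat\lambda<1$ with
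\begin{equation}\label{eq:decay}
\|A^k\|_2\leq c\lambda^k,\qquad\|A_{11}^k\|_2\leq\hat c\hat\lambda^k\qquad\text{for all }k\geq0 .
\end{equation}
Such constants exist exactly when both models are stable.

To estimate the third term of~\eqref{eq:mainA}, consider the array $s(i,j)=\|C_1A_{11}^iU_j\|_F^2$. Expand $s(i,j+1)$ using the recursion in~\eqref{eq:facts}. The mixed terms sum to zero because $\sum_jU_jW_j^T=0$, so
\[
\sum_j\bigl[s(i,j+1)-s(i+1,j)\bigr]=\sum_j\|C_1A_{11}^iA_{12}W_j\|_F^2\geq0 .
\]
As $s(\tau,j)\geq0$ and $\|U_\tau\|_2\leq c\lambda^\tau\|B\|_2$, the rule~\eqref{eq:square} gives
\[
\tr\bigl(C_1(\hat P_\tau-\Sigma_1)C_1^T\bigr)=\sum_is(i,0)-\sum_js(0,j)\leq\sum_is(i,\tau)
\leq\frac{p\,\hat c^2\|C_1\|_2^2}{1-\hat\lambda^2}\,c^2\lambda^{2\tau}\|B\|_2^2 .
\]
Next, bounding the sum that defines $Z$ by a geometric series,
\begin{equation}\label{eq:zeta}
\|Z\|_2\leq\zeta:=\frac{c\,\hat c\,\|C\|_2\|C_1\|_2}{1-\lambda\hat\lambda}.
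\end{equation}
Since $|\tr N|\leq d\|N\|_2$ for $N\in\R^{d\times d}$, the other terms of~\eqref{eq:mainA} satisfy
\begin{align*}
\tr(C_2\Sigma_2C_2^T)&\leq p\|C_2\|_2^2\,\sigma_{r+1},\\
|\tr(A_{12}\Sigma_2A_{:2}^TZ)|&\leq r\zeta\|A_{12}\|_2\|A_{:2}\|_2\,\sigma_{r+1},\\
|\tr(\Sigma_1G_1^T\hat G)|=|\tr(\hat G\Sigma_1G_1^T)|&\leq p\,\sigma_1c\,\hat c\,(\lambda\hat\lambda)^\tau\|C\|_2\|C_1\|_2,\\
|\tr(F_1F^TZ)|=|\tr(F^TZF_1)|&\leq m\zeta c^2\lambda^{2\tau}\|B\|_2^2 .
\end{align*}
Inserting the five estimates into~\eqref{eq:mainA} proves the next result.

\begin{theo}{\bf (Bound for stable models)}\label{theo:bound}
Let $\cS$ satisfy~\eqref{eq:bal}, let $\hat\cS=(A_{11},B_1,C_1)$, and assume~\eqref{eq:decay} with $\lambda,\hat\lambda<1$. Then
\[
\|\cS_e\|_{h_2,\tau}^2\leq J\,\sigma_{r+1}+J_{TL},
\]
where, with $\zeta$ from~\eqref{eq:zeta},
\begin{align*}
J&=p\|C_2\|_2^2+2r\zeta\|A_{12}\|_2\|A_{:2}\|_2,\\
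J_{TL}&=\Bigl(\frac{p\,\hat c^2\|C_1\|_2^2}{1-\hat\lambda^2}+2m\zeta\Bigr)c^2\lambda^{2\tau}\|B\|_2^2
+2p\,\sigma_1c\,\hat c\,(\lambda\hat\lambda)^\tau\|C\|_2\|C_1\|_2 .
\end{align*}
\end{theo}

To compare this with~\cite[Theorem~3.2]{PonK19}, one correction is needed. The first summand of the time-limited term is printed there with $\|B\|_2$ and $\|B_1\|_2$. These factors come from estimating $\|F_1\|_2^2$ and $\|\hat F\|_2^2$, so we read them as squares, and we make no claim about the unsquared version. With this reading, the bound of~\cite{PonK19} is obtained from ours by enlarging $\zeta$ to $(1+c\,\hat c\,\lambda^\tau\hat\lambda^\tau)\zeta$ and adding the nonnegative term $p\,\hat c^4\hat\lambda^{2\tau}\|C_1\|_2^2\|B_1\|_2^2/(1-\hat\lambda^2)$. It therefore follows from Theorem~\ref{theo:bound}.

\subsection{A two-state example}

We illustrate Section~\ref{sec:proof} with $\tau=2$, $r=1$ and
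\[
A=\begin{bmatrix}2&-2\\-2&3\end{bmatrix},\qquad B=C^T=\begin{bmatrix}2\\1\end{bmatrix}.
\]
Here $AB=[2,\,-1]^T$, so $P_\tau=Q_\tau=\diag(8,2)$. Both $\cS$ and $\hat\cS=(2,2,2)$ are unstable. The values $h(1),\dots,h(5)$ are $5,3,5,19,85$, and $U_0,U_1,U_2$ are $2,2,6$. The array $t(i,j)=2^{i+1}U_j\,h(i+j+1)$ is
\[
\begin{array}{c|rrr}
 &j=0&j=1&j=2\\\hline
i=0&20&12&60\\
i=1&24&40&456\\
i=2&80&304&4080
\end{array}
\]
The sums~\eqref{eq:sides} over the sides $j=0$, $j=2$, $i=0$ and $i=2$ are $44$, $516$, $32$ and $384$. With $Z=[12,\,-2]^T$, the interior term is $A_{12}\Sigma_2A_{:2}^TZ=120$, in agreement with $(516-44)-(384-32)$. Since $\hat P_\tau=20$, formula~\eqref{eq:mainA} gives
\[
\|\cS_e\|_{h_2,\tau}^2=2+240+48+2(384-516)=26 .
\]
Direct evaluation, with $\hat h(1)=4$ and $\hat h(2)=8$, gives $(5-4)^2+(3-8)^2=26$ as well.

\section{Conclusion}\label{sec:concl}

The error formula for TLBT of discrete-time systems follows from one scalar telescoping sum over a square. The interior of the square couples the neglected states to the retained ones, and the two far sides form the time-limited residue. For each form of the formula, the only hypothesis is that one TL Gramian is block diagonal. When both models are stable, a second array leads to the bound in terms of $\sigma_{r+1}$ and the decay rates.

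\end{document}
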